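# Steering diffusion models with large quadratic rewards: a smoothed analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steering a diffusion model means sampling from $p^\star(x)\propto p(x)e^{\mathbf r(x)}$, given the scores of $p$ and a reward $\mathbf r$. Moitra, Risteski and Rohatgi showed that low-rank quadratic rewards are tractable when positive-definite and hard when negative-definite. However, their algorithm needs rewards of polynomial size, while their hard instances have exponential size. We ask whether the sign still matters when both rewards are exponentially large.

In the worst case both signs are hard: we show that positive rank-1 steering is PP-hard, even in one dimension. Smoothed analysis separates them. If the center of a positive-definite reward of rank $r$ is randomly perturbed by a relative amount $\delta$, then any bounded base distribution can be steered in expected time $(C\delta^{-1}\log(e/\delta))^{\max(r,2)/2}$ times a polynomial in the *logarithm* of the reward's size and the other parameters. For $r\ge2$ the exponent is optimal under randomized SETH. Negative rank-1 rewards remain NP-hard under perturbations of constant relative size.

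## 1 Introduction

Many inference-time tasks ask for a sample from a pre-trained model that has been reweighted by a reward. For a diffusion model with base distribution $p$, the target is
$$p^\star(x)\propto p(x)\exp(\mathbf r(x)),$$
and $p$ is available only through the scores of its noised versions. Since $p^\star$ maximizes $\mathbb E_q[\mathbf r]-D_{\mathsf{KL}}(q\|p)$, the size of the reward measures how weakly we regularize toward the base model.

Moitra, Risteski and Rohatgi [MRR26a] studied quadratic rewards, and their three main results treat this size differently. Linear rewards can be steered at a cost independent of their size. Negative rank-1 rewards are NP-hard when their entries are exponentially large. A positive reward $\frac12\|Lx\|^2$ of rank $r$ can be steered in time polynomial in $D^r$, where $D$ bounds $\|Lx\|$ on the support of $p$.

The last algorithm is pseudo-polynomial, so the two signs have not been compared at the same scale. The authors point this out and ask about small negative rewards. The opposite case seems not to have been considered:

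*Is a large positive-definite reward any easier than a large negative-definite one? Can it be steered in time polynomial in $\log D$?*

### 1.1 Contributions

**Large positive-definite rewards are hard, even in one dimension (Section 3).** Steering a distribution on $[-1,1]$ with the reward $\frac12L^2x^2$ in time $\operatorname{poly}(\log L)$ would imply $\mathrm{PP}\subseteq\mathrm{BPP}$. The reduction works for every sufficiently large $L$, so perturbing the quadratic term alone does not help.

**Smoothed positive-definite rewards admit an efficient sampler (Section 4).** Replace $\frac12\|Lx\|^2$ by $\frac12\|Lx+\xi\|^2$, where $\xi$ is uniform in the ball of radius $\delta D$. We give a sampler that is accurate for every $\xi$ and has expected running time
$$\Big(\frac{C\log(e/\delta)}{\delta}\Big)^{\max(r,2)/2}\operatorname{poly}(d,C_{\rm norm},1/\epsilon,\log(2D)).$$
Here $d$ is the dimension, $C_{\rm norm}$ bounds the support, and $\epsilon$ is the Wasserstein error. For exponentially large rewards this is polynomial when $r=O(1)$ and $\delta\ge1/\operatorname{poly}(d)$. It is also polynomial for rank $r=O(\log d)$ when $\delta$ is constant. For each fixed $r\ge 2$, the exponent $r/2$ is optimal under the randomized Strong Exponential Time Hypothesis (Appendix A).

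**Smoothed negative-definite rewards remain hard (Section 5).** We construct negative rank-1 instances that stay NP-hard under every perturbation of the reward of small constant relative size.

### 1.2 Related work

The closest works are [MRR26a] and its sequel [MRR26b]. We use the linear-tilt sampler of the former, along with its lifting by the Hubbard–Stratonovich transform [Hub59]. The sequel treats convex rewards $f(Lx)$ in time polynomial in $(1+4\operatorname{Lip}(f)\|L\|C_{\rm norm})^r$. For Ising models with $r$ positive outlying eigenvalues, the sampler of Koehler, Lee and Risteski [KLR22] pays $(d\|J\|)^{O(1+r)}$, where $J$ is the interaction matrix. All three algorithms use a grid that grows polynomially with the reward. Earlier hardness results [GJP+24, BH24] concern negative-definite rewards of high rank.

Smoothed analysis is due to Spielman and Teng [ST04]. Beier and Vöcking [BV06] used isolation arguments, in the tradition of [MVV87], to turn pseudo-polynomial algorithms for binary optimization into smoothed polynomial ones. Kelner and Nikolova [KN07] gave a smoothed algorithm for low-rank quasi-concave minimization over integral polytopes. Our setting has no integrality, the task is sampling, and the oracle does not return objective values.

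At a technical level, our search is a second-order branch-and-bound method. Such methods are known to converge quickly near nondegenerate optima [DK94, Dym20], and branch-and-bound has been used for sampling [MTM14]. We assume no nondegeneracy. We rely on a second-moment isolation lemma, whose central change of variables comes from Klartag's work on isotropic constants [Kla06]. We also use hierarchical nets, as in [KL04].

## 2 Preliminaries and notation

**Notation.** Norms are Euclidean, $\mathcal B(R)$ is the centered ball of radius $R$ in $\mathbb R^r$, and $C$ is an absolute constant that may change between occurrences. A set is *$\ell$-separated* if its pairwise distances are at least $\ell$. We write $\bar r:=\max(r,2)$.

**Formal setting.** We use the model of [MRR26a]. The base distribution $p$ on $\mathbb R^d$ is supported in the ball of radius $C_{\rm norm}\ge1$. For $\sigma\in(0,1)$ and $t=\sqrt{1-\sigma^2}$, let $p_\sigma$ be the law of $tX+\sigma G$, where $X\sim p$ and $G$ is an independent standard Gaussian. We may query $s_\sigma:=\nabla\log p_\sigma$. Tweedie's formula states that
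$$\frac{\sigma^2s_\sigma(y)+y}{t}\ \text{ is the mean of the posterior }\ \propto p(x)\exp\Big(\frac{t\langle y,x\rangle}{\sigma^2}-\frac{t^2\|x\|^2}{2\sigma^2}\Big).\tag{1}$$
Linear tilts are denoted by $p(x;v)\propto p(x)e^{\langle v,x\rangle}$.

**Theorem 2.1** ([MRR26a], using [CCL+23]). *For every $v\in\mathbb R^d$ and $\epsilon>0$, the algorithm $\mathsf{LinTiltSampler}(v,\epsilon)$ samples from a law within $\mathsf W_2$-distance $\epsilon$ of $p(\cdot;v)$. Its running time is $\operatorname{poly}(d,1/\epsilon,C_{\rm norm})$, independently of $v$.*

We use two standard facts. If $\mathsf W_2(\mu,\nu)\le\epsilon$, an optimal coupling satisfies $\Pr[\|X-Y\|\ge u]\le\epsilon^2/u^2$. For laws on the ball of radius $C_{\rm norm}$, we have $\mathsf W_2\le2C_{\rm norm}\sqrt{\mathsf{TV}}$.

**Precision.** Our upper bound counts queries and arithmetic operations. In the hardness results, algorithms are randomized Turing machines with rational inputs. For some polynomial $B$ in the input length, their queries have at most $B$ bits, and the oracle may return any vector within $2^{-B}$ of the score. To *simulate* the scores is to answer such queries in polynomial time, for any fixed polynomial $B$.

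Each reduction starts from a Boolean formula $\varphi$ with $N\le|\varphi|$ variables. We assume that $|\varphi|$ is large and set $M:=4^{|\varphi|}$. By (1), a simulation may ignore any part of the posterior of mass $2^{\operatorname{poly}(|\varphi|)}e^{-\Omega(M)}$. We call such a part *negligible*.

## 3 Steering with large positive-definite rewards is hard

**Theorem 3.1.** *Unless $\mathrm{PP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm can, given the scores of a distribution $p$ on $[-1,1]$ and an integer $L$ in binary, sample within $\mathsf W_2$-distance $1/4$ of $p^\star(x)\propto p(x)e^{L^2x^2/2}$.*

The idea is that when $\log p$ is very concave, a score query sees only the ratios between neighboring atoms.

**Lemma 3.2.** *Fix $r$. Let $n\le2^{|\varphi|}$, and let $J\subseteq\mathbb Z^r\cap[-2n,2n]^r$ be a given product of intervals. Suppose that $h:J\to\mathbb R$ satisfies $|h(j)-h(j')|\le\frac M4\|j-j'\|_\infty$, and that $h(j)-h(j')$ is computable in time $\operatorname{poly}(|\varphi|)$ whenever $\|j-j'\|_\infty\le1$. Then we can simulate the scores of*
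$$p(j/n)\propto\exp\big(h(j)-M\|j\|^2/2\big),\qquad j\in J.$$

*Proof.* The posterior in (1) gives $j$ weight proportional to $\exp(h(j)-a\|j-c\|^2/2)$, for explicit $a\ge M$ and $c\in\mathbb R^r$. Let $j^*$ be a point of $J$ nearest to $c$, found coordinatewise. If $\|j-j^*\|_\infty=u\ge2$, then
$$\|j-c\|^2-\|j^*-c\|^2\ge u^2-u\ge u.$$
So the weight of $j$ is at most $e^{Mu/4-Mu/2}\le e^{-M/2}$ times that of $j^*$. These points are together negligible. At most $3^r$ points remain, and we can compute their weights relative to $j^*$. ∎

**Proof of Theorem 3.1.** Deciding whether more than half of the assignments satisfy $\varphi$ is PP-complete [Gil77]. Let $n=2^{N-1}$ and $J=\{-n,\dots,n\}$, and identify the $2^N$ steps $j-1\to j$ with the assignments. Let $h$ increase by $M/8$ on satisfying steps and decrease by $M/8$ on the others. Subtract a further $M/8$ on the last step.

Then $h(n)-h(-n)$ is an odd multiple of $M/8$, and it is positive exactly on YES instances. Define $p$ as in Lemma 3.2, so that its scores can be simulated.

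Take any $L\ge2n\sqrt M$. Then $p^\star(j/n)\propto\exp(h(j)+aj^2/2)$ with $a\ge M$, so each step away from $0$ raises the log-weight by at least $M/4$. The heavier endpoint therefore outweighs every other point by a factor of at least $e^{M/8}$, and has mass at least $0.99$. This endpoint is $+1$ on YES instances and $-1$ on NO instances. The sign of the algorithm's output is correct with probability at least $0.99-1/16$. ∎

## 4 Steering with smoothed positive-definite rewards is tractable

Fix $L\in\mathbb R^{r\times d}$ and $D\ge1$ such that $\|Lx\|\le D$ on the support of $p$. For $b\in\mathbb R^d$, our target is
$$p^\star(x)\propto p(x)\exp\big(\tfrac12\|Lx\|^2+\langle b,x\rangle\big).$$

**Definition 4.1.** Let $\delta\in(0,1]$. In a *$\delta$-smoothed instance*, $p,L,D,b_0$ are arbitrary, and $b=b_0+L^\top\xi$ with $\xi$ uniform in $\mathcal B(\delta D)$.

Up to a constant, the reward is then $\frac12\|Lx+\xi\|^2+\langle b_0,x\rangle$.

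**Theorem 4.2.** *For every $b$ and every $\epsilon\in(0,1)$, the output of $\mathsf{SmoothedTiltSampler}$ (Algorithm 1) has a law within $\mathsf W_2$-distance $\epsilon$ of $p^\star$. On a $\delta$-smoothed instance, its expected running time is at most*
$$\Big(\frac{C\log(e/\delta)}{\delta}\Big)^{\bar r/2}\operatorname{poly}(d,C_{\rm norm},1/\epsilon,\log(2D)).$$
*The algorithm is not given $\delta$, $\xi$ or $b_0$.*

We first reduce to a problem in $\mathbb R^r$. Set $\epsilon_0:=\epsilon^2/(112C_{\rm norm}^2)$ and $\kappa:=2\epsilon_0/C_{\rm norm}^2$, and define
$$\Lambda(z):=\log\mathbb E_{x\sim p}\,e^{\langle b+L^\top z,x\rangle-\kappa\|x\|^2/2},\qquad F(z):=\Lambda(z)-\tfrac12\|z\|^2,\qquad q(z):=e^{F(z)}/Z,$$
where $Z:=\int e^F$. The function $\Lambda$ is smooth, convex and $D$-Lipschitz.

**Lemma 4.3.** *One score query computes $\nabla\Lambda(z)$. The distribution $q$ is the law of $LX+G$, for some random $X\in\operatorname{supp}(p)$ and an independent standard Gaussian $G$. Moreover,*
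$$\mathsf{TV}\Big(p^\star,\ \int p(\cdot\,;b+L^\top z)\,q(z)\,dz\Big)\le\epsilon_0.$$

*Proof.* In (1), take $\sigma^2=1/(1+\kappa)$ and $y=\sigma^2(b+L^\top z)/t$. Then $\nabla\Lambda(z)$ is $L$ times the posterior mean.

Let $X$ have law proportional to $p^\star(x)e^{-\kappa\|x\|^2/2}$. The joint law of $(X,LX+G)$ is proportional to
$$p(x)\exp\big(\langle b+L^\top z,x\rangle-\kappa\|x\|^2/2-\|z\|^2/2\big),$$
whose $z$-marginal is $q$. If $\kappa$ were $0$, this would express $p^\star$ exactly as the stated mixture, which is the Hubbard–Stratonovich decomposition. Our choice of $\kappa$ multiplies $e^F$ by a factor in $[e^{-\epsilon_0},1]$, so it changes $q$ by at most $\epsilon_0$ in total variation. ∎

We locate the mass of $q$ by repeatedly halving cubes and discarding light ones. There are two obstacles. First, many cubes may be nearly optimal. Second, we only see the gradient of $F$, so comparing two nearly optimal points at distance $\ell$ to accuracy $a$ costs about $\ell^2/a$ queries. Two distant modes are already enough to make this expensive, as in Theorem 3.1.

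The key lemma handles both obstacles. Define the *gap* $g(z):=\max F-F(z)$, and for $\tau,\eta>0$ let
$$W_\tau:=\int e^{-g(z)/\tau}dz,\qquad H_\eta:=\operatorname{conv}\{g\le\eta\},\qquad \ell_\eta:=\sqrt{\eta/\delta},\qquad X_\eta:=\frac{\operatorname{vol}(H_\eta+\mathcal B(\ell_\eta))}{\operatorname{vol}\mathcal B(\ell_\eta)}\ge1.$$

**Lemma 4.4 (Isolation).** *On a $\delta$-smoothed instance, for all fixed $\tau,\eta>0$,*
$$\mathbb E[W_\tau^2]\le(6\pi e\tau/\delta)^r\qquad\text{and}\qquad\mathbb E[X_\eta^2]\le150^r.$$

Neither bound depends on $D$. The first controls the number of cubes. The second controls the comparisons: two modes at distance $\ell$ force $X_\eta\gtrsim\ell/\ell_\eta$, so a second moment pays for a cost quadratic in $\ell$.

Let $K$ be the least integer with $2^{K-1}\ge D+\sqrt{2\log(2r/\epsilon_0)}$, and set
$$\Omega:=[-2^{K-1},2^{K-1}]^r,\qquad \theta_k:=r4^k+\log\big(2(K+1)/\epsilon_0\big).$$
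For a function $f$ and a cube $Q$, we write $f(Q)$ for the maximum of $f$ over the vertices of $Q$. The routine $\mathsf{Diff}(z,z',a)$, given in Lemma 4.6, returns $F(z')-F(z)$ to within $a$.

> **Algorithm 1.** $\mathsf{SmoothedTiltSampler}$
>
> 1. Set $\mathcal C_K:=\{\Omega\}$.
> 2. For $k=K,\dots,0$:
>    - Let $V_k$ be the set of vertices of the cubes in $\mathcal C_k$. Compute $\hat F\gets\mathsf{EstimateRatios}(V_k,\epsilon_04^k)$, and shift it so that its maximum is $0$.
>    - List $\mathcal C_k$ as $Q_1,Q_2,\dots$ in decreasing order of $\hat F(Q)$. Keep $\mathcal S_k:=\{Q_j:\hat F(Q_j)\ge-\theta_k-2\log j\}$.
>    - If $k>0$, form $\mathcal C_{k-1}$ by splitting each cube of $\mathcal S_k$ into $2^r$ equal cubes.
> 3. Repeat until acceptance:
>    - Draw $Q\in\mathcal S_0$ with probability proportional to $e^{\hat F(Q)}$, and draw $z$ uniformly from $Q$.
>    - Let $v_Q$ be a vertex attaining $\hat F(Q)$. Accept $z$ with probability $\exp(\mathsf{Diff}(v_Q,z,\epsilon_0)-r)$.
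> 4. Return $\mathsf{LinTiltSampler}(b+L^\top z,\epsilon/2)$.

> **Algorithm 2.** $\mathsf{EstimateRatios}(V,a)$, for $V\subseteq\mathbb Z^r\cap\Omega$
>
> 1. Set $I:=K+r$ and $U_0:=V$.
> 2. For $i=1,\dots,I$, choose a maximal $2^i$-separated subset $U_i\subseteq U_{i-1}$. Give each point of $U_{i-1}\setminus U_i$ a parent in $U_i$ at distance less than $2^i$.
> 3. Set $\hat F=0$ at the single point of $U_I$. Working down the tree, for each point $v$ with parent $u$, set $\hat F(v):=\hat F(u)+\mathsf{Diff}(u,v,a/I)$.

We prove Lemma 4.4 in Section 4.1 and analyze the two algorithms in Sections 4.2 and 4.3.

### 4.1 Proof of the isolation lemma

Both bounds follow from one estimate.

**Lemma 4.5.** *Let $1\le\mu\le2/\delta$, and let $G(z)=\Gamma(z)-\|z\|^2/(2\mu)$, where $\Gamma:\mathbb R^r\to\mathbb R$ is $(D/\mu)$-Lipschitz. Write $G_\xi(z):=G(z)+\langle\xi,z\rangle$ and*
$$W(\xi):=\int e^{(G_\xi(z)-\max G_\xi)/\tau}dz.$$
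*For $\xi$ uniform in $\mathcal B(\delta D)$, we have $\mathbb E[W(\xi)^2]\le(6\pi e\tau/\delta)^r$.*

*Proof.* Let $\nu_\xi\propto e^{G_\xi/\tau}$ have mean $m(\xi)$ and covariance $\Sigma(\xi)$. Its density is at most $1/W(\xi)$, so its entropy is at least $\log W(\xi)$. Gaussians maximize entropy for a given covariance, hence
$$W(\xi)^2\le(2\pi e)^r\det\Sigma(\xi).$$
The identity $\int\nabla e^{G_\xi/\tau}=0$ gives $m(\xi)=\mu(\xi+\mathbb E_{\nu_\xi}\nabla\Gamma)$. Thus $m$ maps $\mathcal B(\delta D)$ into $\mathcal B(3D)$.

Also, $m$ is the gradient of the smooth, strictly convex function $\xi\mapsto\tau\log\int e^{G_\xi/\tau}$. It is therefore injective, with Jacobian $\Sigma(\xi)/\tau$. Changing variables, as in [Kla06],
$$\mathbb E\det\Sigma(\xi)=\tau^r\,\frac{\operatorname{vol}m(\mathcal B(\delta D))}{\operatorname{vol}\mathcal B(\delta D)}\le(3\tau/\delta)^r.\qquad∎$$

**Proof of Lemma 4.4.** Let $\Lambda_0$ be the function $\Lambda$ for $b=b_0$, and put
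$$F_\xi(z):=\Lambda_0(z)-\|z\|^2/2+\langle\xi,z\rangle.$$
Then $F(z)=F_\xi(z+\xi)-\|\xi\|^2/2$. Translations and additive constants do not affect $W_\tau$ or $X_\eta$, so we may replace $F$ by $F_\xi$. The first bound is now Lemma 4.5 with $\mu=1$.

For the second bound, we fit the enlarged convex hull inside a superlevel set of another function. Define
$$\Psi(\zeta):=\max_zF_\zeta(z),\qquad\Phi(\zeta):=\Psi(\zeta)+\frac{\|\zeta\|^2}{2\delta},\qquad G(w):=\inf_\zeta\big[\Phi(\zeta)-\langle w,\zeta\rangle\big].$$
Substituting $z=\zeta+y$ shows that $\Phi(\zeta)=\mu\|\zeta\|^2/2+\Theta(\zeta)$, where $\mu=1+1/\delta$ and $\Theta(\zeta)=\max_y[\Lambda_0(\zeta+y)-\|y\|^2/2]$ is $D$-Lipschitz. Hence
$$G(w)=-\frac{\|w\|^2}{2\mu}+\inf_y\Big[\frac\mu2\|y\|^2+\Theta(w/\mu+y)\Big].$$
The last term is $(D/\mu)$-Lipschitz in $w$, so Lemma 4.5 applies to $G$. Note also that
$$G_\xi(w)=\inf_\zeta\big[\Phi(\zeta)-\langle w,\zeta-\xi\rangle\big]\le\Phi(\xi).\tag{2}$$

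Let $z\in H_\eta$ and $\|u\|\le\ell_\eta$. For every $\zeta$,
$$\Psi(\zeta)\ge\Psi(\xi)+\langle z,\zeta-\xi\rangle-\eta,\qquad\frac{\|\zeta\|^2}{2\delta}\ge\frac{\|\xi\|^2}{2\delta}+\Big\langle\frac\xi\delta+u,\zeta-\xi\Big\rangle-\frac\eta2.$$
When $g(z)\le\eta$, the first inequality follows from $\Psi(\zeta)\ge F_\zeta(z)$. It is affine in $z$, so it extends to $H_\eta$. The second follows from $\|\zeta-\xi-\delta u\|^2\ge0$.

Adding the two inequalities and using (2) gives
$$G_\xi(z+u+\xi/\delta)\ge\Phi(\xi)-3\eta/2\ge\max G_\xi-3\eta/2.$$
With $\tau=3\eta/(2r)$, it follows that $\operatorname{vol}(H_\eta+\mathcal B(\ell_\eta))\le e^rW(\xi)$. An inscribed cube shows that $\operatorname{vol}\mathcal B(\ell_\eta)\ge(2\ell_\eta/\sqrt r)^r$. Therefore
$$\mathbb E[X_\eta^2]\le e^{2r}\Big(\frac{9\pi e\eta}{r\delta}\Big)^r\Big(\frac{r\delta}{4\eta}\Big)^r=\Big(\frac{9\pi e^3}4\Big)^r\le150^r.\qquad∎$$

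### 4.2 Analysis of $\mathsf{EstimateRatios}$

We first record what the convexity of $\Lambda$ implies about $F$.

**Lemma 4.6.** *For every $b$, the following hold.*

*(a) $\|\nabla F(z)\|^2\le2g(z)$ and $g(z')\le2g(z)+\|z-z'\|^2$.*

*(b) On a cube $Q$ of side $\rho$, we have $F\le F(Q)+r\rho^2/8$.*

*(c) $e^{\max F}\le Z$ and $\sum_{v\in\mathbb Z^r}e^{F(v)}\le e^{r/24}Z$.*

*(d) A deterministic routine $\mathsf{Diff}(z,z',a)$ computes $F(z')-F(z)$ to within $a$. If $g(z),g(z')\le\eta$, it uses $O(1+(\|z-z'\|^2+\eta)/a)$ queries.*

*Proof.* Convexity of $\Lambda$ gives
$$F(z')\ge F(z)+\langle\nabla F(z),z'-z\rangle-\tfrac12\|z'-z\|^2.\tag{3}$$
Taking $z'=z+\nabla F(z)$ proves the first half of (a). The second half follows from the first and (3), using $|\langle u,w\rangle|\le(\|u\|^2+\|w\|^2)/2$.

For (b), let $c$ be the center of $Q$. The function $F(z)+\|z-c\|^2/2$ is convex, so its maximum on $Q$ is attained at a vertex.

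For (c), applying (3) at a maximizer gives $Z\ge(2\pi)^{r/2}e^{\max F}$. By (3) and Jensen's inequality, the integral of $e^F$ over the unit cube centered at $v$ is at least $e^{F(v)-r/24}$. Now sum over $v$.

For (d), write $\Lambda(z')-\Lambda(z)=\int_0^1\psi$, where $\psi(u):=\langle\nabla\Lambda(z+u(z'-z)),z'-z\rangle$ is nondecreasing. Compute $T:=\psi(1)-\psi(0)$ and use a left Riemann sum with $1+\lceil T/a\rceil$ equal steps. Its error is at most $a$. With $\ell=\|z-z'\|$, part (a) gives $T\le\ell^2+2\ell\sqrt{2\eta}\le2\ell^2+2\eta$. ∎

**Lemma 4.7.** *The output of $\mathsf{EstimateRatios}(V,a)$ satisfies $|\hat F(v)-F(v)-c|\le a$ for all $v\in V$, for some constant $c$. If $g\le\eta$ on $V$, the running time is at most*
$$C^r\operatorname{poly}(d,K)\,(1+\eta/a)\big(|V|+\delta^{-\bar r/2}X_\eta^2\big).$$

*Proof.* Since $2^I>\operatorname{diam}\Omega$, the set $U_I$ is indeed a single point. The tree has depth at most $I$, which gives the accuracy claim.

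For the running time, we claim that every $\ell$-separated set $U\subseteq V$ with $|U|\ge2$ satisfies
$$|U|\ell^2\le64\eta\big(|V|+\delta^{-\bar r/2}X_\eta^2\big).\tag{4}$$

*Case $\ell\le2\sqrt\eta$.* The left side is at most $4\eta|V|$.

*Case $2\sqrt\eta<\ell\le2\ell_\eta$.* The balls of radius $\ell/2$ around the points of $U$ have disjoint interiors and lie in $H_\eta+\mathcal B(\ell_\eta)$. Hence $|U|\le X_\eta(2\ell_\eta/\ell)^{\bar r}$. Since $\bar r\ge2$ and $\ell>2\sqrt\eta$, this gives $|U|\ell^2\le4\eta\delta^{-\bar r/2}X_\eta$.

*Case $\ell>2\ell_\eta$.* From each $u\in U$, move toward another point of $U$, marking the points at distances $0,2\ell_\eta,4\ell_\eta,\dots$ that do not exceed $\ell/2-\ell_\eta$. Each $u$ contributes $\lfloor\ell/(4\ell_\eta)+\frac12\rfloor\ge\ell/(8\ell_\eta)$ marks. The marks lie in the convex set $H_\eta$ and are $2\ell_\eta$-separated, so there are at most $X_\eta$ of them. Thus $|U|\ell^2\le(|U|\ell)^2\le64X_\eta^2\eta/\delta$.

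This proves (4). Round $i$ creates at most $|U_{i-1}|$ edges, each of length less than $2^i$, and it creates none unless $|U_{i-1}|\ge2$. The set $U_{i-1}$ is $2^{i-1}$-separated. So the sum of all squared edge lengths is at most $4I$ times the right side of (4). Lemma 4.6(d) now bounds the cost of the calls to $\mathsf{Diff}$.

It remains to build the nets. Select $U_i$ greedily, storing the selected points in a dictionary indexed by a grid of side $2^{i-1}/\lceil\sqrt r\rceil$. Each cell holds at most one selected point. A ball of radius $2^i$ meets at most $C^r$ cells, because $\operatorname{vol}\mathcal B(R)\le(R\sqrt{2\pi e/r})^r$. So each point costs $C^r$ lookups per round. ∎

### 4.3 Analysis of $\mathsf{SmoothedTiltSampler}$

Let $m_k$ be the largest index $j$ kept at level $k$.

**Lemma 4.8.**

*(a) For every $b$, the union of $\mathcal S_0$ has $q$-mass at least $1-2\epsilon_0$.*

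*(b) For every $b$ and $k$, we have $g\le4\theta_k+4\log m_k$ on the level-$k$ cubes $Q_1,\dots,Q_{m_k}$.*

*(c) On a $\delta$-smoothed instance, $\mathbb E[m_k]\le(C\log(e/\delta)/\delta)^{r/2}(K+1)/\epsilon_0$.*

*Proof.* Fix $k$ and let $\rho=2^k$. By Lemma 4.7, every $Q\in\mathcal C_k$ satisfies
$$\big|\hat F(Q)-\big(F(Q)-\max\nolimits_{V_k}F\big)\big|\le2\epsilon_0\rho^2\le\rho^2/4.\tag{5}$$

(a) By (5) and Lemma 4.6(b,c),
$$q(Q)\le\rho^r\exp\big(\hat F(Q)+\rho^2/4+r\rho^2/8\big)\le\exp\big(\hat F(Q)+r\rho^2\big).$$
A discarded cube $Q_j$ therefore has mass at most $\epsilon_0/(2(K+1)j^2)$. Summing over $j$ and the $K+1$ levels gives at most $\epsilon_0$. By Lemma 4.3 and a Gaussian tail bound, the mass outside $\Omega$ is also at most $\epsilon_0$.

(b) A maximizer $z^*$ of $F$ satisfies $z^*=\nabla\Lambda(z^*)$, so it lies in $\Omega$. Any candidate cube containing $z^*$ has $F(Q)\ge\max F-r\rho^2/8$, and is kept by (5). By induction there is such a cube at every level, so $\max_{V_k}F\ge\max F-r\rho^2/8$.

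By (5) and the ordering of the cubes, each $Q_j$ with $j\le m_k$ then has a vertex with gap at most $\theta_k+2\log m_k+r\rho^2/2$. Apply Lemma 4.6(a) and $r\rho^2\le\theta_k$.

(c) Let $\beta:=8\log(e/\delta)$ and $\tau:=\beta\rho^2$. Integrating over the cubes in (b), and using $\theta_k\le\rho^2\theta_0$,
$$W_\tau\ge m_k\rho^re^{-(4\theta_k+4\log m_k)/\tau}\ge\rho^rm_k^{1-4/\beta}e^{-\theta_0/2}.$$
Put $\gamma:=(1-4/\beta)^{-1}$, so that $\gamma\le1+1/\log(e/\delta)\le2$. Jensen's inequality and Lemma 4.4 give
$$\mathbb E[m_k]\le e^{\theta_0}\,\mathbb E\big[(W_\tau/\rho^r)^\gamma\big]\le e^{\theta_0}(6\pi e\beta/\delta)^{\gamma r/2}.$$
Finally, $(6\pi e\beta/\delta)^{1/\log(e/\delta)}\le C$ and $e^{\theta_0}=2e^r(K+1)/\epsilon_0$. ∎

**Proof of Theorem 4.2.** We begin with accuracy. At level $0$, we have $|\hat F-F-c|\le\epsilon_0$ for some $c$. By Lemma 4.6(b), $\mathsf{Diff}(v_Q,z,\epsilon_0)\le r/8+3\epsilon_0\le r$, so the acceptance probability is valid. One trial accepts a point $z\in Q$ with density
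$$\frac{\exp\big(\hat F(v_Q)+\mathsf{Diff}(v_Q,z,\epsilon_0)-r\big)}{\sum_{Q'\in\mathcal S_0}e^{\hat F(Q')}}.\tag{6}$$
The numerator is within a factor $e^{\pm2\epsilon_0}$ of $e^{F(z)+c-r}$. So the law of the accepted point is within $4\epsilon_0$, in total variation, of $q$ conditioned on the union of $\mathcal S_0$. By Lemma 4.8(a), it is within $6\epsilon_0$ of $q$.

By Lemma 4.3, an exact sample from $p(\cdot;b+L^\top z)$ would have law within $7\epsilon_0$ of $p^\star$. Applying Theorem 2.1 conditionally on $z$, the final Wasserstein error is at most
$$2C_{\rm norm}\sqrt{7\epsilon_0}+\epsilon/2=\epsilon.$$

Next we bound the cost of step 2. Since $m_k\le2^{rK}$, Lemma 4.8(b) gives $g\le\eta_k:=4\theta_k+4rK$ on the cubes of $\mathcal S_k$. Hence $g\le\eta_{k+1}$ on $V_k$. This includes $k=K$, because $\Omega$ is always kept. Also $|V_k|\le4^rm_{k+1}$, with the convention $m_{K+1}=1$.

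The numbers $\eta_k$ are deterministic, and $\eta_{k+1}/(\epsilon_04^k)\le\operatorname{poly}(r,K,1/\epsilon_0)$. By Lemma 4.7, the expected cost of level $k$, including sorting, is at most
$$C^r\operatorname{poly}(d,K,1/\epsilon_0)\big(\mathbb E[m_{k+1}]+\delta^{-\bar r/2}\,\mathbb E[X_{\eta_{k+1}}^2]\big).$$
Lemmas 4.4 and 4.8(c) bound the two expectations.

Finally, consider step 3. Each lattice point is a vertex of at most $2^r$ unit cubes. By Lemma 4.6(c), the denominator of (6) is therefore at most $2^re^{c+\epsilon_0+r/24}Z$. The numerator integrates to at least $e^{c-r-2\epsilon_0}(1-2\epsilon_0)Z$. So the expected number of trials is at most $C^r$, and each uses $O((r+\eta_0)/\epsilon_0)$ queries.

Adding the cost of step 4 and using $K=O(\log(Dr/\epsilon_0))$ completes the proof. ∎

**Remark 4.9.** Steps 1–3 use the scores only through $\mathsf{Diff}$, which needs only an additive estimate. The sampler of [CCL+23] also tolerates small score errors. So polynomially many bits of precision suffice, as in the model for our hardness results.

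**Remark 4.10.** If $p$ is uniform on $\{\pm1\}^d$, its scores are explicit, and rounding the output gives total variation error at most $\epsilon^2$. For constant $\delta$, we can thus sample an Ising model with $J\succeq0$ of rank $r$ and a $\delta$-smoothed external field in expected time $2^{O(r)}\operatorname{poly}(d,\log(2+\|J\|),1/\epsilon)$. The corresponding factor in [KLR22] is $(d\|J\|)^{O(1+r)}$. That result needs no perturbation and also allows a high-temperature bulk.

## 5 Steering with smoothed negative-definite rewards is hard

For negative rewards, the hard instances contain an entire neighborhood of constant relative radius.

**Theorem 5.1.** *There are constants $\delta_0,\epsilon_1>0$ with the following property. Every formula $\varphi$ determines a distribution $p$ on the unit sphere of $\mathbb R^d$, with $d=\operatorname{poly}(|\varphi|)$, whose scores can be simulated. Let $\lambda=2M$, and let $\mathbf r$ be any measurable reward with*
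$$|\mathbf r(x)+\lambda x_1^2|\le\delta_0\lambda\quad\text{on the unit sphere}.$$
*If $\varphi$ is satisfiable, then one sample from any law within $\mathsf W_2$-distance $\epsilon_1$ of $p^\star\propto pe^{\mathbf r}$ yields a satisfying assignment in polynomial time, with probability at least $0.9$.*

We hide the satisfying assignments on the equator of the sphere. Heavy poles conceal them from weak linear tilts, and a strong linear tilt can test only one assignment. The negative reward removes the poles.

Fix a code $E:\{0,1\}^N\to\{\pm1\}^m$ with $m=\operatorname{poly}(N)$ that can be encoded, and decoded from $\alpha m$ errors, in polynomial time, for a constant $\alpha\in(0,1/2)$ [Jus72]. By padding, we may take $m\ge3$ odd. Let $d=m+1$ and $u_a:=E(a)/\sqrt m$. Let $\omega$ be the uniform probability measure on the equator $\{x_1=0\}$. Writing $[x]$ for a point mass at $x$, define
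$$p\ \propto\ e^M\big([e_1]+[-e_1]\big)+\omega+e^{\alpha M/8}\sum_{a:\,\varphi(a)=1}[(0,u_a)].$$

**Lemma 5.2.** *The scores of $p$ can be simulated.*

The proof is in Appendix B.

**Proof of Theorem 5.1.** Let $\delta_0=\alpha/64$, so that $\delta_0\lambda=\alpha M/32$. After tilting, the poles and $\omega$ have total weight at most $3e^{\alpha M/32}$. Each satisfying atom has weight at least $e^{3\alpha M/32}$. So the satisfying atoms have $p^\star$-mass at least $0.99$.

If $\|Y-(0,u_a)\|^2<\alpha$, the signs of the last $m$ coordinates of $Y$ differ from $E(a)$ in fewer than $\alpha m$ places, and decoding returns $a$. With $\epsilon_1=\sqrt\alpha/4$, we succeed with probability at least $0.99-1/16$. ∎

**Corollary 5.3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for no $\delta\in(0,1]$ can $\delta$-smoothed rank-1 rewards $-\frac12\|Lx\|^2+\langle b,x\rangle$ be steered to accuracy $\epsilon_1$ in expected polynomial time.*

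*Proof.* Take $D=\sqrt{2\lambda}$, $L=De_1^\top$ and $b_0=0$. Theorem 5.1 applies whenever $|\xi|\le\delta_0D/2$. This event has probability at least $\delta_0/2$, so the expected running time conditional on it is still polynomial. Draw $\xi$ from the conditional law, and stop the sampler after ten times this polynomial bound. If a satisfying assignment exists, we find one with probability at least $0.8$. ∎

## 6 Conclusion

For exponentially large quadratic rewards of low rank, both signs are hard in the worst case, and only the positive sign becomes tractable under a small random shift. As usual in smoothed analysis, our algorithm samples from the perturbed target, which can be far from the unperturbed one.

Several questions remain. For rank 1, our results only place the optimal exponent of $1/\delta$ between $1/2$ and $1$. Our hard base distributions have exponentially large log-weights, and we do not know the worst-case complexity of large positive rewards when $D_{\mathsf{KL}}(p^\star\|p)$ is polynomially bounded. It would also be interesting to extend Theorem 4.2 to the nonsmooth convex rewards of [MRR26b].

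## Appendix A. Improving the exponent is hard

The randomized Strong Exponential Time Hypothesis (SETH) implies that, for every $c'>0$, no randomized algorithm decides CNF satisfiability in time $2^{(1-c')N}\operatorname{poly}(|\varphi|)$.

**Theorem A.1.** *Fix $r\ge1$ and $0<c<r/2$. Under randomized SETH, no algorithm steers $\delta$-smoothed positive-definite instances of rank $r$ to $\mathsf W_2$-accuracy $1/4$ in expected time $(1/\delta)^{r/2-c}$ times a polynomial in the input length. This holds even for $d=r$ and $C_{\rm norm}=2r$.*

*Proof.* Pad $\varphi$ so that $r$ divides $N$. Let $n=2^{N/r}$ and $J=\{0,\dots,2n-1\}^r$, and identify the assignments with $\{n,\dots,2n-1\}^r$. Set $h=M/4$ on satisfying assignments, $h(0)=M/8$, and $h=0$ elsewhere. Lemma 3.2 gives a distribution $p$ whose scores can be simulated. Take
$$L=n\sqrt M\,I_r,\qquad b_0=0,\qquad D=2nr\sqrt M,\qquad\delta=\frac1{128r^2n^2}.$$
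The quadratic terms cancel, leaving
$$p^\star(j/n)\propto\exp\big(h(j)+\sqrt M\langle\xi,j\rangle\big).$$
For every $\xi\in\mathcal B(\delta D)$, the second term has absolute value at most $\delta D^2=M/32$.

If $\varphi$ is satisfiable, each satisfying point outweighs each remaining point by a factor of at least $e^{M/16}$. Then $x_1\ge1$ with probability at least $0.99$. Otherwise the origin dominates in the same way, and $x_1=0$ with probability at least $0.99$.

Draw $\xi$, run the sampler for $100$ times its expected-time bound, and compare the first coordinate of its output with $1/2$. This decides $\varphi$ with probability at least $0.99-0.25-0.01>2/3$. The total time is $2^{(1-2c/r)N}\operatorname{poly}(|\varphi|)$. ∎

## Appendix B. Omitted details from Section 5

**Proof of Lemma 5.2.** Since $p$ lives on the sphere, the posterior in (1) is a linear tilt $p(\cdot;v)$ with $\|v\|\le2^{\operatorname{poly}(|\varphi|)}$. Write $v=(v_1,w)$ and $R=\|w\|$. We first show that all the atoms $(0,u_a)$ are negligible, apart from at most one that we can find.

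If $R\le M/2$, each such atom has tilted weight at most $e^{3M/4}$, while one of the poles has weight at least $e^M$.

If $R>M/2$, run the decoder on $\operatorname{sgn}(w)$ and retain the resulting atom, provided it satisfies $\varphi$. The codeword of every other atom differs from $\operatorname{sgn}(w)$ in more than $\alpha m$ places. Hence $\|u_a-w/R\|^2>\alpha$, and so $\langle w,u_a\rangle\le R(1-\alpha/2)$.

On the other hand, the cap $\{u:\|u-w/R\|^2\le\alpha/4\}$ has $\omega$-measure $e^{-O(m)}$, and $\langle w,u\rangle\ge R(1-\alpha/8)$ on it. The tilted weight of each discarded atom, relative to that of $\omega$, is therefore at most
$$\exp\big(\alpha M/8-3\alpha R/8+O(m)\big)\le\exp\big(-\alpha M/16+O(m)\big).$$
There are at most $2^N$ such atoms, so together they are negligible.

What remains is two poles, at most one further atom, and $\omega$. The tilted mass and first moment of $\omega$ are $A_0(R)$ and $A_1(R)\,(0,w/R)$, where
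$$A_i(R):=\frac{\int_{-1}^1u^ie^{Ru}(1-u^2)^{(m-3)/2}\,du}{\int_{-1}^1(1-u^2)^{(m-3)/2}\,du}.$$
For $R\le1$, we evaluate $A_0(R)$ and $A_1(R)/R$ by their Taylor series.

For $R>1$, we use that $m$ is odd. Integration by parts gives $A_i(R)=e^RP_i(1/R)+e^{-R}\widetilde P_i(1/R)$, for explicit polynomials whose coefficients are rationals of polynomial length. Restricting the integral to $u\ge1-1/R$ shows that $e^{-R}A_0(R)\ge2^{-\operatorname{poly}(|\varphi|)}$. So we can compute $\log A_0(R)$ and $A_1(R)/A_0(R)$ to polynomially many bits in polynomial time.

We now have the log-weights and means of all the remaining components. These give the posterior mean, and hence the score by (1). ∎
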